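# Fractional Matchings with Few Odd Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional components of a basic fractional matching (f-matching) of a graph lie on vertex-disjoint odd cycles. We ask what lies between integer and fractional matchings when at most $k$ such cycles are allowed. For arbitrary graphs and edge weights we show that:

1. A maximum-weight basic f-matching with at most $k$ odd cycles can be found in strongly polynomial time. Its cycles can be chosen among those of any given basic optimum of the linear program.
2. The gains $d_k$ from allowing a $k$-th cycle satisfy $d_k\ge d_{k+2}\ge0$, and every eventually zero sequence with this property occurs.
3. The least average number of odd cycles in a convex decomposition of an f-matching into basic ones is twice its $\ell_1$-distance from the matching polytope. It is also twice the largest total violation of blossom inequalities on disjoint sets.
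4. The convex hull of the basic f-matchings with at most $k$ odd cycles is defined by the constraints of the linear program and two explicit families of inequalities with coefficients 0, 1, 2. For $k\ge1$ these reduce to subfamilies that define distinct facets when the graph is complete.
5. The algorithm and the linear description extend to integer vertex capacities with unit bounds on the edges.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph with real edge weights $w$. We write $I(v)$ for the set of edges at $v$, $(S,T)$ for the set of edges joining $S$ to $T$, and $\bar S$ for $V\setminus S$. For a vector $x$ and an index set $F$, let $x(F)=\sum_{e\in F}x_e$. Consider the linear program

$$LEM(G,w)\qquad \max\{wx \mid x(I(v))\le 1,\ v\in V;\ \ x\ge0\}$$

and its dual

$$LVC(G,w)\qquad \min\{y(V)\mid y_u+y_v\ge w_{uv},\ uv\in E;\ \ y\ge 0\}.$$

A feasible solution $x$ of $LEM(G,w)$ is an *f-matching*. Its *slack* at $v$ is $s_x(v)=1-x(I(v))$. The vertex $v$ is *saturated* if its slack is 0, and *exposed* if its slack is 1.

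An f-matching is basic if and only if its components are $0,\frac12$ or 1 and the edges of value $\frac12$ form vertex-disjoint odd cycles (Balinski [2]; see also [10]). For basic $x$ we denote the set of these cycles by $\mathcal C(x)$, their number by $\gamma(x)$, and the set of edges of value 1 by $M(x)$. For an integer $k\ge0$, let

$$P_k(G)=\operatorname{conv}\{x\mid x\text{ is a basic f-matching},\ \gamma(x)\le k\},\qquad \nu_k=\max\{wx\mid x\in P_k(G)\}.$$

The chain $P_0(G)\subseteq P_1(G)\subseteq\cdots$ ends, at the latest for $k=\lfloor|V|/3\rfloor$, with the polytope of all f-matchings. It begins with the matching polytope, which is obtained by adding the blossom inequalities $x(S,S)\le\frac12(|S|-1)$, $|S|$ odd (Edmonds [6]). Our question is what the other members of the chain are, and whether one can optimize over them.

For unit weights, the results of Balas [1] give $\nu_k=\nu_0+\frac12\min\{k,\sigma(G)\}$. Here $\sigma(G)$ is the least number of odd cycles in a basic maximum f-matching. For general weights, Koh and Sanità [7] find a basic optimum of $LEM(G,w)$ with fewest odd cycles, and Sanità and Verberk [9] do the same with vertex capacities. These results locate the first $k$ at which $\nu_k$ reaches the value of the linear program. They do not treat smaller positive $k$.

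The number of odd cycles also serves as a potential in the cutting plane method of Chandrasekaran, Végh and Vempala [3]. Cornuéjols and Pulleyblank [4] and Pap [8] describe polytopes in which the *kind* of odd cycle is restricted. We know of no earlier description of the polytopes obtained by restricting the *number*.

One cannot simply put a price on each cycle. Let $G_0$ consist of two disjoint triangles with edges of weight 2, joined by a bridge of weight 1. Then $\nu_0=\nu_1=5$ and $\nu_2=6$, so $\nu_k$ is not concave in $k$. Nor can "at most" be replaced by "exactly". A basic f-matching with exactly $|V|/3$ odd cycles is a partition of $G$ into triangles, and deciding whether one exists is NP-complete.

Section 2 solves the optimization problem and Section 3 characterizes the sequences $\nu_k$. Section 4 proves a min-max theorem, from which Section 5 derives the linear description of $P_k(G)$. Section 6 deals with capacities.

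## 2. Generating Optimal f-Matchings with at Most $k$ Odd Cycles

We use two operations of Balas [1]. *Rounding* $C\in\mathcal C(x)$ *at* a vertex $u$ of $C$ replaces $x$ on $C$ by the perfect matching of the path $C-u$. *Complementing* on a path replaces $x_e$ by $1-x_e$ on its edges.

The next lemma is a variant of the alternating path theorems in [1, Theorem 2] and [7, Theorem 5]. It compares $\hat x$ with an arbitrary matching and assumes no optimality.

**Lemma 1.** Let $\hat x$ be a basic f-matching and $M$ a matching. Let $Z\subseteq V$ contain all the vertices exposed by $\hat x$, and all but at most $k$ of those exposed by $M$. Then one can find in polynomial time a basic f-matching $x$ such that $\gamma(x)\le k$ and

$$\operatorname{supp}x\subseteq M\cup\operatorname{supp}\hat x,\qquad \mathcal C(x)\subseteq\mathcal C(\hat x),\qquad x\text{ exposes only vertices of }Z. \tag{1}$$

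*Proof.* The vector $\hat x$ satisfies (1). It suffices to show that if $x$ satisfies (1) and $\gamma(x)>k$, then we can lower $\gamma(x)$ while keeping (1).

The components of the graph $(V,M\triangle M(x))$ are even cycles and paths, where a path may be a single vertex. A vertex on a cycle $C\in\mathcal C(x)$ is not covered by $M(x)$, so it is an end of one of these paths.

Since $C$ is odd, its vertices cannot all be paired by paths with two distinct ends on $C$. Hence there is a path $P_C$ from a vertex $u_C$ of $C$ to a vertex $t_C$ such that either $t_C=u_C$ or $t_C$ is not on $C$. No interior vertex of $P_C$ lies on a cycle of $\mathcal C(x)$. The values of $x$ along $P_C$ are $0,1,0,\dots$

*Case 1.* Some $t_C$ lies on a cycle $C'\in\mathcal C(x)$ other than $C$. Round $C$ at $u_C$, round $C'$ at $t_C$, and complement on $P_C$. Two cycles disappear and no vertex becomes exposed.

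*Case 2.* Case 1 does not occur, and some $t_C$ belongs to $Z$. Round $C$ at $u_C$ and complement on $P_C$. One cycle disappears, and only $t_C$ can become exposed.

In both cases (1) is preserved. Suppose neither case occurs. We claim that every $t_C$ is exposed by $M$. This is clear if $t_C=u_C$. Otherwise $t_C$ lies on no cycle of $\mathcal C(x)$, and it is saturated because $t_C\notin Z$. So it is covered by $M(x)$ and, being an end of a path, is not covered by $M$.

The vertices $t_C$ are distinct, since $P_C$ meets no cycle of $\mathcal C(x)$ but $C$. Thus $M$ exposes more than $k$ vertices outside $Z$, a contradiction. ‖

For $y\in\mathbb R^V$, let $r_{uv}=y_u+y_v-w_{uv}$. Every f-matching $x$ satisfies

$$wx=y(V)-\sum_{e\in E}r_ex_e-\sum_{v\in V}y_vs_x(v). \tag{2}$$

**Theorem 1.** Let $\hat x$ be any basic optimal solution of $LEM(G,w)$, and $y$ any optimal solution of $LVC(G,w)$. Then for every $k\ge0$,

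$$\nu_k=\max\{w(M)+y(U)\mid M\text{ a matching},\ U\text{ a set of at most }k\text{ vertices exposed by }M\}. \tag{3}$$

Moreover, $\nu_k$ is attained by a basic $x$ with $\gamma(x)\le k$ and $\mathcal C(x)\subseteq\mathcal C(\hat x)$.

*Proof.* Let $x$ be basic with $\gamma(x)\le k$, and let $C\in\mathcal C(x)$ have length $\ell$. Write $M_u$ for the perfect matching of $C-u$. Dual feasibility gives $2y(V(C))\ge w(C)$. Hence the average of $w(M_u)+y_u$ over $u\in V(C)$ is

$$\frac{\ell-1}{2\ell}\,w(C)+\frac1\ell\, y(V(C))\ \ge\ \frac12w(C).$$

Round each cycle at a vertex $u$ that attains at least this average, and put $u$ in $U$. The resulting pair $M,U$ has $w(M)+y(U)\ge wx$. This proves "$\le$" in (3).

Conversely, let $M,U$ be as in (3), and let $X$ be the set of vertices outside $U$ exposed by $M$. Apply Lemma 1 with $Z$ consisting of $X$ and the vertices exposed by $\hat x$, and let $x$ be the result.

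By complementary slackness, $r$ vanishes on $\operatorname{supp}\hat x$, and $y$ vanishes on the vertices exposed by $\hat x$. Also $r\ge0$ and $y\ge0$. Using (2) for $x$ and then for $M$, we obtain

$$wx\ \ge\ y(V)-r(M)-y(X)\ =\ w(M)+y(U).$$

Since $\gamma(x)\le k$ and $\mathcal C(x)\subseteq\mathcal C(\hat x)$, both assertions follow. ‖

**Corollary 1.1.** Given $G$, rational weights $w$, and $k$, a maximum-weight basic f-matching with at most $k$ odd cycles can be found in strongly polynomial time.

*Proof.* We may assume $k\le|V|$. The vectors $\hat x$ and $y$ are found in strongly polynomial time through weighted bipartite matching [10]. The right side of (3) is a maximum-weight matching problem in $G$ with $k$ new vertices, each joined to every $v\in V$ by an edge of weight $y_v$. Lemma 1 converts its solution into the required f-matching. ‖

For $k=0$, starting from a fractional optimum is an established technique (Derigs and Metz [5]). The least $k$ with $\nu_k=w\hat x$ gives the result of [7] quoted above.

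## 3. The Gain from One More Odd Cycle

For $k\ge1$, call $d_k=\nu_k-\nu_{k-1}$ the $k$-th *gain* of $(G,w)$. The gains add up to the difference between the fractional and the integer optimum.

**Theorem 2.** A real sequence $d_1,d_2,\dots$ with finitely many nonzero terms is the sequence of gains of some weighted graph if and only if

$$d_k\ge d_{k+2}\ge0\qquad\text{for all }k\ge1. \tag{4}$$

*Proof. Necessity.* The gains are clearly nonnegative. We must show that for $k\ge0$,

$$\nu_k+\nu_{k+3}\le\nu_{k+1}+\nu_{k+2}. \tag{5}$$

Let $y$ be optimal for $LVC(G,w)$, and attach to each vertex $v$ a new pendant edge of weight $y_v$. By (3), $\nu_j$ is the maximum weight of a matching with at most $j$ new edges. Let $N$ and $N'$ attain $\nu_k$ and $\nu_{k+3}$ respectively. If $N'$ has at most $k+2$ new edges, (5) is immediate.

Otherwise some component of $N\triangle N'$ contains more new edges of $N'$ than of $N$. The difference is 1 or 2, since a pendant edge can occur only at an end of a path. Exchange $N$ and $N'$ on this component. We obtain two matchings of the same total weight, one with at most $k+1$ new edges and the other with at most $k+2$. This proves (5).

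*Sufficiency.* Choose $q\ge1$ with $d_k=0$ for $k>q$, and put $a_i=d_{q+1-i}$ for $i=1,\dots,q$. Then $0\le a_i\le a_{i+2}$ whenever both terms are defined. Let $A_j=a_1+\dots+a_j$, with $A_0=0$.

Take disjoint triangles $T_1,\dots,T_q$, choose $u_i\in V(T_i)$, and add the edges $u_{i-1}u_i$ for $i=2,\dots,q$. Let $y$ equal $a_1$ on $T_1$ and $A_q$ on the other triangles. Define $w$ by prescribing $r=0$ on the triangles and $r_{u_{i-1}u_i}=a_{i-1}+a_i$. Call $y(V)-wx$ the *loss* of $x$; it is given by (2). We claim that for $0\le j\le q$, the least loss of a basic f-matching with at most $q-j$ cycles is $A_j$.

To attain $A_j$, keep $T_{j+1},\dots,T_q$ as cycles and round $T_i$ at $u_i$ for $i\le j$. Then add the edges $u_ju_{j-1},\,u_{j-2}u_{j-3},\dots$, leaving $u_1$ exposed if $j$ is odd.

For the lower bound, let $x$ be basic, let $J=\{i\mid T_i\notin\mathcal C(x)\}$, and suppose $|J|\ge j$. If $x$ exposes a vertex outside $T_1$, its loss is at least $A_q$. Otherwise each $u_i$ with $i\in J$ is matched to $u_{i-1}$ or $u_{i+1}$, except that $T_1$ may instead contain an exposed vertex.

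The loss is then at least $\sum_{i\in J}a_i$, and $J$ splits into pairs of consecutive indices and possibly $\{1\}$. Thus $J$ has $\lceil|J|/2\rceil$ odd and $\lfloor|J|/2\rfloor$ even members. Since $a_i\le a_{i+2}$, the loss is at least $A_{|J|}\ge A_j$.

Hence $\nu_{q-j}=y(V)-A_j$, and the gains are the given numbers. ‖

**Corollary 2.1.** Let $\lambda=\frac12(\nu_{k+2}-\nu_k)\ge 0$. Then $\nu_j\le\nu_k+\lambda(j-k)$ for every $j\ge0$ with $j\equiv k \pmod 2$.

*Proof.* By (4), the difference $\nu_{j+2}-\nu_j=d_{j+1}+d_{j+2}$ does not increase when $j$ is replaced by $j+2$. ‖

## 4. Odd Cycles and Violated Blossom Inequalities

For an f-matching $x$ and any $S\subseteq V$, define

$$h_x(S)=|S|-2x(S,S)=x(S,\bar S)+s_x(S)\ \ge0.$$

The blossom inequality for an odd set $S$ reads $h_x(S)\ge1$, and $1-h_x(S)$ is twice its violation. We consider three measures of how far $x$ is from being a convex combination of matchings:

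- $\Gamma(x)$ is the minimum of $\sum\alpha_z\gamma(z)$ over all representations $x=\sum\alpha_zz$ as a convex combination of basic f-matchings $z$.
- $D(x)=2\min\{\|x-z\|_1\mid z\in P_0(G)\}$.
- $B(x)$ is the maximum of $\sum_i(1-h_x(S_i))$ over all families, possibly empty, of disjoint odd sets $S_i$.

We need the following form of Edmonds' theorem ([6]; see [10, Chapters 25–26]). For any real weights $w'$, there are a vector $p\ge0$ on $V$, a laminar family $\mathcal L$ of odd sets of size at least 3, and numbers $\pi_S>0$ for $S\in\mathcal L$, such that

$$p_u+p_v+\sum_{S\in\mathcal L:\ u,v\in S}\pi_S\ \ge\ w'_{uv}\qquad(uv\in E), \tag{6}$$

and $p(V)+\frac12\sum_{S\in\mathcal L}\pi_S(|S|-1)$ equals the maximum $w'$-weight of a matching. For any nonnegative solution of (6), the same expression is an upper bound on that maximum.

**Theorem 3.** Every f-matching $x$ satisfies $\Gamma(x)=D(x)=B(x)$.

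*Proof.* If $z\in P_0(G)$ and $S$ is odd, then

$$1-h_x(S)\le h_z(S)-h_x(S)\le2\sum_{e\in(S,S)}|x_e-z_e|.$$

Summing over disjoint sets gives $B(x)\le D(x)$.

The average of the $\ell$ roundings of a cycle of length $\ell$ has value $(\ell-1)/2\ell$ on each edge. Its $\ell_1$-distance from the all-$\frac12$ vector on that cycle is $\frac12$. Hence $D(z)\le\gamma(z)$ for basic $z$. Since $D$ is convex, $D(x)\le\Gamma(x)$.

It remains to show that $\Gamma(x)\le B(x)$. By linear programming duality, there are $w\in\mathbb R^E$ and $\beta\in\mathbb R$ such that

$$\Gamma(x)=wx-\beta,\qquad \beta\ge wz-\gamma(z)\quad\text{for all basic }z.$$

Let $y$ be optimal for $LVC(G,w)$, and put

$$b_v=\max\{y_v-1,0\},\qquad w'_{uv}=w_{uv}-b_u-b_v .$$

Then $w'_{uv}\le\min\{y_u,1\}+\min\{y_v,1\}\le2$.

Let $M$ be a matching of maximum $w'$-weight, and $U$ the set of vertices exposed by $M$ with $y_v>1$. By Theorem 1, some basic $z$ has $\gamma(z)\le|U|$ and $wz\ge w(M)+y(U)$. Therefore

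$$\beta\ \ge\ w(M)+y(U)-|U|\ =\ w'(M)+b(V).$$

As $wx\le w'x+b(V)$, we obtain

$$\Gamma(x)\le w'x-w'(M). \tag{7}$$

Now take $p,\mathcal L,\pi$ for $w'$ as in (6). For $S\in\mathcal L$, let $H(S)=\sum_{T\in\mathcal L,\,T\supseteq S}\pi_T$. We have $H(S)\le2$. Otherwise, since $w'\le2$, we could decrease $\pi_S$ slightly without violating (6), and obtain an upper bound smaller than $w'(M)$.

For $0<\theta\le2$, let

$$\mathcal L_\theta=\{S\in\mathcal L\mid H(S)-\pi_S<\theta\le H(S)\}.$$

If $S\subsetneq T$ are in $\mathcal L$, then $H(S)-\pi_S\ge H(T)$. So the members of $\mathcal L_\theta$ are disjoint. Multiplying (6) by $x_{uv}$ and summing, we get

$$w'x-w'(M)\le\frac12\sum_{S\in\mathcal L}\pi_S(1-h_x(S))=\frac12\int_0^2\sum_{S\in\mathcal L_\theta}(1-h_x(S))\,d\theta\le B(x).$$

Together with (7), this completes the proof. ‖

The equality $D=B$ can be extracted from Edmonds' theorem alone. It is the equality with $\Gamma$ that uses Theorem 1.

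## 5. The Polytope of f-Matchings with at Most $k$ Odd Cycles

Membership in $P_k(G)$ implies $\Gamma(x)\le k$, but the converse fails. In the graph $G_0$ of Section 1, let $x$ be the average of the perfect matching and the basic f-matching with two cycles. Then $\Gamma(x)\le1$, while $wx=5\frac12>\nu_1$. The missing condition is one of parity.

**Theorem 4.** For every graph $G$ and every $k\ge0$, an f-matching $x$ belongs to $P_k(G)$ if and only if

$$\sum_{i=1}^t(1-h_x(S_i))\le k \tag{8}$$

for all disjoint odd sets $S_1,\dots,S_t$, and

$$(1-h_x(W))+\sum_{i=1}^t(1-h_x(S_i))\le k \tag{9}$$

for all $W\subseteq V$ with $|W|+k$ odd and all disjoint odd sets $S_1,\dots,S_t\subseteq W$. Here $t\ge0$.

Written out, the two inequalities are

$$\sum_i x(S_i,S_i)\le\frac k2+\sum_i\frac{|S_i|-1}2,$$

$$x(W,W)+\sum_i x(S_i,S_i)\le\frac{|W|+k-1}2+\sum_i\frac{|S_i|-1}2 .$$

*Proof. Necessity.* Let $x$ be basic with $\gamma(x)\le k$. For every $S$, the number $h_x(S)$ is a nonnegative integer. If it is 0, then $S$ is partitioned by edges of $M(x)$ and cycles of $\mathcal C(x)$, and the number of these cycles has the parity of $|S|$.

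In particular, each $S_i$ with $h_x(S_i)=0$ contains a cycle. So the sum in (8) is at most the number of cycles inside $\bigcup S_i$. This gives (8), and also (9) when $h_x(W)\ge1$. If $h_x(W)=0$, the number of cycles inside $W$ differs from $k$ in parity. It is therefore at most $k-1$, and (9) follows.

*Sufficiency.* Let $x$ satisfy (8) and (9), and write $s=s_x$. Choose $n\ge\max\{2,|V|\}$ with $n+|V|\equiv k\pmod 2$. Form $G^+$ by adding a clique $K$ of $n$ new vertices, each joined to all of $V$. Extend $x$ by

$$x^+_{va}=\frac{s(v)}n\quad(v\in V,\ a\in K),\qquad x^+_{aa'}=\frac{1-s(V)/n}{n-1}\quad(a,a'\in K).$$

Then $x^+$ is an f-matching that saturates every vertex of $G^+$. Hence $h_{x^+}(T)$ is the value of the cut defined by $T$, and is unchanged when $T$ is replaced by its complement. For $S\subseteq V$ we have $h_{x^+}(S)=h_x(S)$.

We claim that $B(x^+)\le k$. Suppose $T$ contains some but not all of $K$. Its cut contains at least $n-1$ edges of $K$, and for each $v\in V$ at least one edge from $v$ to $K$. Thus

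$$h_{x^+}(T)\ge\bigl(1-s(V)/n\bigr)+s(V)/n=1,$$

and such sets may be dropped from a family attaining $B(x^+)$.

What remains are odd sets $S_1,\dots,S_t\subseteq V$ and at most one odd set $T\supseteq K$. If there is no such $T$, the claim follows from (8). Otherwise the complement $W$ of $T$ is a subset of $V$ that contains all the $S_i$. Moreover $|W|+k$ is odd and $h_x(W)=h_{x^+}(T)$, so the claim follows from (9).

By Theorem 3, $x^+=\sum\alpha_zz$, where the $z$ are basic in $G^+$, $\alpha_z>0$, $\sum\alpha_z=1$ and $\sum\alpha_z\gamma(z)\le k$. Every $z$ in this sum saturates all vertices, so $\gamma(z)\equiv n+|V|\equiv k\pmod2$.

In the restriction of $z$ to $E$, the edges of value $\frac12$ form at most $\gamma(z)$ odd cycles and some paths. On each path, the restriction is the average of two matchings. Hence the restriction belongs to $P_{\gamma(z)}(G)$. For any weights $w$ on $E$, Corollary 2.1 now gives

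$$wx\ \le\ \sum\alpha_z\nu_{\gamma(z)}\ \le\ \nu_k+\lambda\Bigl(\sum\alpha_z\gamma(z)-k\Bigr)\ \le\ \nu_k .$$

Since $w$ is arbitrary, $x\in P_k(G)$. ‖

**Corollary 4.1.** The least $k$ such that an f-matching $x$ belongs to $P_k(G)$ is $\lceil\Gamma(x)\rceil$ or $\lceil\Gamma(x)\rceil+1$. If $x$ saturates all vertices, it is the least integer $k\ge\Gamma(x)$ with $k\equiv|V|\pmod2$.

*Proof.* By Theorem 3, (8) says that $\Gamma(x)\le k$. Since $h_x(W)\ge0$, the condition $\Gamma(x)\le k-1$ implies (9). This gives the first statement.

If $x$ saturates all vertices, so does every basic $z$ in a decomposition of $x$, and then $\gamma(z)\equiv|V|$. Thus the least $k$ has the parity of $|V|$. For $k$ of this parity, (9) is the instance of (8) for $\bar W,S_1,\dots,S_t$. ‖

**Corollary 4.2.** Let $k\ge1$. In Theorem 4 one may require $|S_i|\ge3$ for all $i$, $t\ge k+2$ in (8), and $t\ge k+1$ in (9). If $G$ is complete, the inequalities meeting these requirements define distinct facets of $P_k(G)$.

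*Proof.* Write $h=h_x$. A singleton has $h=1$ and can be omitted. Since $h\ge0$, inequality (8) is trivial for $t\le k$, and (9) is trivial for $t\le k-1$.

For $t=k+1$, inequality (8) says $\sum h(S_i)\ge1$. It follows from (9) with $W=\bigcup S_i$, because $h(W)\le\sum h(S_i)$.

For $t=k$, inequality (9) says $\eta\ge1$, where $\eta=h(W)+\sum h(S_i)$. The set $R=W\setminus\bigcup S_i$ is odd, and $h(R)\le\eta$. If $|R|=1$, then $\eta\ge h(R)=1$. Otherwise (9) for $W,S_1,\dots,S_k,R$ gives $2\eta\ge\eta+h(R)\ge2$. This proves the first statement.

Let $G$ be complete. Call $S_i$ *full* in a basic f-matching if it carries a Hamiltonian cycle of value $\frac12$. Call it *short* if it carries a matching that misses exactly one of its vertices. Call a vertex *free* if it is the missed vertex of a short set or lies in no $S_i$.

Consider the basic f-matchings in which every $S_i$ is full or short and the remaining edges form a matching on the free vertices. Such a point satisfies (8) with equality if it has exactly $k$ full sets. It satisfies (9) with equality if either

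(a) it has $k-1$ full sets, and the free vertices of $W$ are perfectly matched inside $W$; or

(b) it has $k$ full sets, and all free vertices of $W$ but one are matched inside $W$.

Since $|W|+k$ is odd, any choice of $k-1$ full sets can be completed as in (a), and any choice of $k$ full sets as in (b).

Fix one of the retained inequalities, and let $ax$ be constant on its tight points. The polytope $P_k(G)$ is full-dimensional and $0$ is not tight. So it suffices to show that $a$ is proportional to the coefficient vector of the inequality.

First, $a_e=0$ for every edge $e$ with coefficient 0, since $e$ can be added to a suitable tight point. For (8) this uses $t\ge k+2$. For (9) it uses a point of type (b) that exposes the end of $e$ in $W$, if there is one.

Next, for each $i$ there is a tight point in which $S_i$ is short and its free vertex is exposed. All matchings missing one vertex of $S_i$ therefore have the same $a$-weight. Comparing two of them that differ in a pair of adjacent edges shows that $a$ has a constant value $\mu_i$ on $(S_i,S_i)$. Making $S_i$ full instead of short adds $\mu_i/2$. Interchanging the roles of a full set and a short set with exposed free vertex shows that all $\mu_i$ have one value $\mu$. This settles (8).

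For (9), let $uv$ be an edge with $u\in S_i$ and $v\in W\setminus S_i$. Since $t-2\ge k-1$, some point of type (a) contains $uv$. Deleting $uv$ and making $S_i$ full gives a point of type (b). Hence $a_{uv}=\mu/2$.

Finally, let $u,v\in W\setminus\bigcup S_i$. Take a point of type (b) that contains $uv$ and exposes a vertex $u'$ of some $S_i$. Replacing $uv$ by $uu'$ gives another such point, so $a_{uv}=\mu/2$. This settles (9).

The facets are distinct because the coefficient vector, up to a positive factor, determines the type of the inequality and its sets. ‖

## 6. Vertex Capacities

Let $c$ be a positive integer vector on $V$. A *fractional $c$-matching* is a vector $x$ with $0\le x\le1$ and $x(I(v))\le c_v$ for all $v$. Its slack is now $s_x(v)=c_v-x(I(v))$. It is basic if and only if it is half-integral and its edges of value $\frac12$ form vertex-disjoint odd cycles whose vertices have slack 0 [9, Theorem 3]. Define $P_k(G,c)$ as before.

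For $S\subseteq V$ and $F\subseteq(S,\bar S)$, put

$$h_x(S,F)=c(S)+|F|-2x(S,S)-2x(F)=s_x(S)+x\bigl((S,\bar S)\setminus F\bigr)+\sum_{e\in F}(1-x_e).$$

**Lemma 2.** Let $x$ be a half-integral fractional $c$-matching whose edges of value $\frac12$ can be partitioned into at most $k$ closed trails of odd length. Then $x\in P_k(G,c)$. Given $w$ and the trails, one can find in strongly polynomial time a basic point with at most $k$ cycles and weight at least $wx$.

*Proof.* If two trails meet, their union is an even closed trail. If a trail repeats a vertex, it splits into an even closed trail and an odd one. In either case, add $\pm\frac12$ alternately along the even trail, in the two possible ways.

If neither case occurs, the trails are disjoint odd cycles. Suppose one of them has a vertex of positive slack. That slack is an integer, so we may alternate in the same way around the cycle, starting at this vertex.

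In each case $x$ is the average of two points that satisfy the hypothesis and have fewer fractional components. If no case applies, $x$ is basic. Induction proves the first statement. Keeping the heavier of the two points at each step proves the second. ‖

**Theorem 5.** A fractional $c$-matching $x$ belongs to $P_k(G,c)$ if and only if it satisfies (8) and (9) with $h_x(S_i,F_i)$ and $h_x(W,F_0)$ in place of $h_x(S_i)$ and $h_x(W)$. Here the $S_i$ are disjoint and each $c(S_i)+|F_i|$ is odd. In (9), all $S_i\subseteq W$ and $c(W)+|F_0|+k$ is odd. For rational $w$, a maximum-weight basic fractional $c$-matching with at most $k$ odd cycles can be found in strongly polynomial time.

*Proof. Necessity.* For basic $x$, the number $h_x(S,F)$ is a nonnegative integer. If it is 0, then no cycle of $x$ crosses $(S,\bar S)$, and $2x(S,S)=c(S)-|F|$. So the number of cycles inside $S$ has the parity of $c(S)+|F|$. The argument of Theorem 4 now applies.

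*Sufficiency.* We use a standard splitting construction, going back to Tutte (see [10]). The graph $G'$ has $c_v$ copies of each vertex $v$. For each edge $e=uv$ it has two adjacent *edge nodes* $e_u,e_v$, with $e_u$ joined to all copies of $u$ and $e_v$ to all copies of $v$.

Given $x$ satisfying the inequalities, define $x'$ to be $1-x_e$ on $e_ue_v$, and $x_e/c_u$ on each edge from $e_u$ to a copy of $u$. Then $x'$ is an f-matching. It saturates the edge nodes, and each copy of $v$ has slack $s_x(v)/c_v$.

Let $T$ be a vertex set of $G'$ with $h_{x'}(T)<1$. If $T$ contained some but not all copies of $v$, we would have $h_{x'}(T)\ge(x(I(v))+s_x(v))/c_v=1$. So $T$ contains exactly the copies of the vertices of some $S\subseteq V$.

Let $F$ be the set of edges having exactly one of their edge nodes in $T$. An edge $e\in F\setminus(S,\bar S)$ would contribute at least $(1-x_e)+x_e=1$ to the cut of $T$. Hence $F\subseteq(S,\bar S)$. Each $e\in F$ contributes at least $1-x_e$, and each other edge of $(S,\bar S)$ contributes at least $x_e$. Thus

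$$h_x(S,F)\le h_{x'}(T),\qquad c(S)+|F|\equiv|T|\pmod 2.$$

The passage from $T$ to $S$ preserves disjointness and inclusion. In checking (8) and (9) for $x'$, terms with $h_{x'}\ge1$ can be dropped; dropping the first term of (9) leaves an instance of (8). It follows that $x'$ satisfies (8) and (9), and so $x'\in P_k(G')$.

Consequently $x'$ is a convex combination of basic f-matchings $z$ that have at most $k$ cycles and saturate all edge nodes. Map each such $z$ to the fractional $c$-matching $\bar z$ given by $\bar z_e=1-z_{e_ue_v}$.

Between consecutive vertex copies, a cycle of $z$ either takes two steps and returns to a copy of the same vertex, or takes three steps through some edge $e_ue_v$. Since the cycle is odd, it has an odd number of segments of the second kind. These segments form an odd closed trail in $G$, and the resulting trails partition the fractional edges of $\bar z$. By Lemma 2, $\bar z\in P_k(G,c)$. As $x$ is the same convex combination of the $\bar z$, we have $x\in P_k(G,c)$.

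*Optimization.* We may assume $c_v\le|V|$, so that $G'$ has polynomial size. We have just shown that $z\mapsto\bar z$ maps the face of $P_k(G')$ on which all edge nodes are saturated onto $P_k(G,c)$.

Choose $L>\sum_e|w_e|$. Give each edge $e_ue_v$ weight $2L$, and give the other edges at $e_u$ and $e_v$ weight $L+\frac12w_e$. On that face, $z$ has weight $2L|E|+w\bar z$. A basic $z$ outside the face has weight less than $2L|E|$, which is the weight of the matching formed by all the edges $e_ue_v$. Hence Corollary 1.1 applied to $G'$, followed by Lemma 2, gives the required optimum. ‖
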